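# Random Integer Solutions Are Close to Random Continuous Solutions When Subdeterminants Are Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum and Shanthikumar proved that the integer and continuous minimizers of a separable convex function $F$ over a polytope $\{x \mid Ax\ge b\}$ lie within $n\Delta$ of each other. Here $n$ is the number of variables and $\Delta$ is the largest absolute subdeterminant of the integer matrix $A$. We ask whether *typical* solutions are close as well. Suppose that the polytope contains an integer point. Draw one with probability proportional to $e^{-F}$, and draw a real point with density proportional to $e^{-F}$. We show that the two can be drawn jointly so that, with probability one, they differ by at most $8n^2\Delta^2$ in every coordinate. The bound does not depend on $F$, on $b$, on the number of constraints, or on the width of the polytope. No general bound below $(n-1)\Delta/6$ is possible, even for $F=0$. It follows that sampling the integer distribution to total variation error $\epsilon$ reduces to one continuous sample and one integer sample in a box of side $8n^3\Delta^2/\epsilon$. The proof rests on a sensitivity theorem: changing $b$ to another feasible right-hand side $b'$ moves the continuous distribution by at most $n\Delta\|b-b'\|_\infty$.

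**Key Words and Phrases:** Proximity results, separable convex functions, lattice points, coupling, sampling

## 1. Introduction

Let $P=\{x\in\mathbb R^n \mid Ax\ge b\}$ be nonempty and bounded, where $A$ is an integer matrix and $b$ is a real vector. Let $\Delta$ be the largest absolute value of a subdeterminant of $A$. Let $F(x)=\sum_{j=1}^n f_j(x_j)$, where each $f_j:\mathbb R\to\mathbb R$ is convex. These data define two probability distributions.

- The *integer distribution* $\mu$, defined when $P$ contains an integer point, gives each such point $z$ a probability proportional to $e^{-F(z)}$.
- The *continuous distribution* $\nu$ has density proportional to $e^{-F}$ on $P$, relative to Lebesgue measure on the affine hull of $P$.

Replace $F$ by $\beta F$. As $\beta\to\infty$, the two distributions concentrate on the integer and the continuous optimal solutions. The proximity theorem of Hochbaum and Shanthikumar [14] says that these are within $n\Delta$ of each other. At $\beta=0$ the distributions are uniform. Our question is whether proximity belongs only to the limit, or holds for all $\beta$ with a single bound. We show that it holds for all $\beta$. Specifically, we give:

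1. A proximity theorem between $\mu$ and $\nu$, with the bound $8n^2\Delta^2$.
2. Bounds, linear in $n\Delta$, on the movement of $\nu$ when $b$ is changed or $F$ is replaced by a piecewise linear interpolant.
3. A reduction of integer sampling to continuous sampling and integer sampling in a box of side polynomial in $n$, $\Delta$ and the inverse error. For totally unimodular matrices, such as those of flows and contingency tables, the side is $8n^3/\epsilon$.

By the first result, the mean and every quantile of each coordinate agree under $\mu$ and $\nu$ to within $8n^2\Delta^2$. In particular, the average of the integer points of $P$ is close to the centroid of $P$.

Closeness of the two feasible sets does not explain this. Consider the triangle
$$x_1\ge0,\qquad x_2\ge0,\qquad x_1+Kx_2\le K. \tag{1.1}$$
Each of its points is within $1$, in each coordinate, of one of its integer points. Yet for a large integer $K$, the mean of $x_1$ is about $K/2$ over the integer points and $K/3$ over the triangle. Nor does the proof in [14] carry over directly. It exchanges a distant pair of solutions for a closer pair. Many pairs are sent to the same one, which is harmless for optimality but does not preserve probabilities.

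### 1.1 Literature Review

Cook, Gerards, Schrijver and Tardos [6] proved the bound $n\Delta$ for linear objectives, along with a sensitivity theorem for changes of $b$. Hochbaum and Shanthikumar [14] extended proximity to separable convex objectives and based a scaling algorithm on it. Refinements use Graver bases [13], the Steinitz lemma [11] and the geometry of numbers [5]. These results concern optimal solutions.

The comparisons of integer points with volume that we know of need a wide polytope or some other regularity. Dyer, Kannan and Mount [8] treat contingency tables with large margins. Kannan and Vempala [16] obtain a nearly uniform integer point by rounding a continuous one, provided that the polytope contains a large ball. Barvinok and Hartigan [1] give Gaussian estimates for both counts and volumes under regularity conditions. Where they apply, these results give finer information than ours. Our theorem instead depends on $\Delta$, and allows $P$ and $e^{-F}$ to be arbitrarily thin in some directions and arbitrarily wide in others. To our knowledge it is new already for $F=0$.

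Special cases of our continuous transport theorem, Theorem 3.4, are classical. For a single equation $\sum x_j=b$ it is Efron's monotonicity theorem [10]. For difference constraints, a monotone coupling comes from the method of Holley [15]. For quadratic costs it is Jacobi's observation that a weighted least squares solution is a convex combination of basic solutions; see [2].

Several tools are borrowed. Conditioning two independent samples on their midpoint is a standard device for log-concave measures; see [21]. Lemma 3.3(i) is the forest-root formula of Brydges and Imbrie [4], in the setting of general hyperplane arrangements studied by Helmuth [12]. We include a short proof. Obtaining a sign by adding two dimensions is familiar from Bezdek and Connelly [3], and obtaining one from mixed first derivatives is familiar from Royen [20]. Our algorithm adds noise and then conditions on the result, as does the proximal sampler of Lee, Shen and Tian [17].

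### 1.2 A Model of Proximity and Complexity

Put $\|x\|_A=\max(\|x\|_\infty,\|Ax\|_\infty)$. A *coupling* of two distributions $\rho,\rho'$ is a pair of random vectors $(X,X')$ with these laws. Define
$$\operatorname{dist}(\rho,\rho')=\inf\{r \mid \text{some coupling has } \|X-X'\|_A\le r \text{ with probability one}\}.$$
This is the $\infty$-Wasserstein distance. Like the notion of accuracy in [14], it is measured in the solution space. It permits no exceptional event, however unlikely.

The algorithm treats continuous sampling as a subroutine, in the way that [14] treats linear programming. Algorithms for sampling log-concave densities are given in [18]. Arithmetic on real numbers and drawing a uniform real number have unit cost.

### 1.3 Overview of Proofs and Algorithm

We first show that a continuous distribution of our type splits into nonnegative pieces, one for each basis of the constraint matrix. When the right-hand side changes, each piece moves with the velocity of the corresponding basic solution. This gives the continuous bounds.

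Next we treat $F=0$. We spread each integer point over a small cell, obtaining a region with a jagged boundary. A fixed point argument shifts the facets of $P$ until the mass along each facet matches that of the jagged region. The two boundary layers are then compared by induction on the dimension. Errors add from one dimension to the next rather than multiply, which is why the bound is polynomial. Finally, separability reduces a general $F$ to $F=0$.

The main results follow, with $A$, $P$ and $F$ as above.

**Theorem 1.1.** *If $P$ contains an integer point, then $\operatorname{dist}(\mu,\nu)\le 8n^2\Delta^2$. For $F=0$ the bound is $4n^2\Delta^2$.*

**Theorem 1.2.** *Replacing $b$ by any $b'$ for which the polytope is nonempty moves $\nu$ by at most $n\Delta\|b-b'\|_\infty$. Replacing each $f_j$ by its piecewise linear interpolant on the grid $s\mathbb Z$, $s>0$, moves $\nu$ by at most $ns\Delta$.*

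**Theorem 1.3.** *Suppose that $P$ contains an integer point, and let $0<\epsilon<1$. A sample within total variation distance $\epsilon$ of $\mu$ can be obtained from one sample of $\nu$, $O(n)$ further operations, and one sample of $\mu$ conditioned on a box of side $8n^3\Delta^2/\epsilon$.*

Section 2 fixes the notation. Section 3 proves Theorems 1.1 and 1.2 and the lower bound. Section 4 gives the algorithm, and Section 5 applies it to problems with a fixed number of equations.

## 2. Problem Statement

The induction passes through slices and translates of $P$, so we work with a class of polytopes. Let $\mathcal R$ consist of the nonzero rows of $A$, the unit row vectors, and the negatives of all of these. Then $\|x\|_A=\max_{a\in\mathcal R}ax$. An $n\times n$ matrix $H$ with rows in $\mathcal R$ has $|\det H|\le\Delta$. If $H$ is nonsingular, Cramer's rule gives
$$\|g\|_A\le \Delta/|\det H|\quad\text{for every column $g$ of $H^{-1}$.}\tag{2.1}$$

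An *$A$-polytope* is a nonempty bounded set $Q=\{x\mid Mx\ge c\}$, where $c$ is real and the rows of $M$ are in $\mathcal R$, with repetition allowed. The class is closed under translation, reflection in the origin and nonempty intersection. The affine hull of $Q$ is a translate of the kernel of the rows that are tight on all of $Q$.

For an $A$-polytope $Q$ and a translate $\Gamma$ of $\mathbb Z^n$ that meets $Q$, the integer sampling problem and its relaxation are:

$$\text{(IS)}\qquad \text{draw from } \mu^F_{Q,\Gamma},\quad\text{with probabilities proportional to } e^{-F}\text{ on } Q\cap\Gamma;$$
$$\text{(RS)}\qquad \text{draw from } \nu^F_{Q},\quad\text{with density proportional to } e^{-F}\text{ on } Q.$$

The density is taken in the affine hull of $Q$, and $\nu^F_Q$ is a point mass if $Q$ is a point. We write $\lambda_Q=\nu^0_Q$ for the uniform distribution. As in [14], $F^{L:s}$ is obtained from $F$ by interpolating each $f_j$ linearly between consecutive multiples of $s$.

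We use three standard facts about couplings.

**Lemma 2.1.**

(i) *The function $\operatorname{dist}$ satisfies the triangle inequality.*

(ii) *Suppose that $\rho_l\to\rho$ and $\rho'_l\to\rho'$ weakly, and that each pair $\rho_l,\rho_l'$ has a coupling whose difference lies in a fixed closed set $V$. Then so has the pair $\rho,\rho'$.*

(iii) *If $\operatorname{dist}(\rho_t,\rho'_t)\le r$ for all $t$, then mixtures of the $\rho_t$ and of the $\rho'_t$ with the same weights are within $r$. If every $\rho_t$ is within $r$ of every $\rho'_{t'}$, the weights may be different.*

**Proof.** For (i), glue two couplings along their common marginal. For (ii), take a weak limit point of the couplings. By Strassen's theorem [22], $\operatorname{dist}(\rho,\rho')\le r$ if and only if $\rho(S)\le\rho'(S^r)$ for all closed $S$, where $S^r$ is the closed $r$-neighborhood of $S$. Integrating this inequality gives (iii). □

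## 3. Proximity Results

### 3.1 Preliminaries

The first lemma is the one-dimensional form of the directional convexity lemma of [14].

**Lemma 3.1.** *If $w:\mathbb R\to[0,\infty)$ is log-concave, then $r\mapsto w(\sigma+r)w(\sigma-r)$ is even, and is nonincreasing for $r\ge0$.*

**Proof.** The function is even and log-concave. □

**Lemma 3.2.** *Let $L$ be the common kernel of some rows in $\mathcal R$, and let $\Lambda=L\cap\mathbb Z^n$. There is a Borel set $T\subset L$ of vectors of norm at most $\Delta$ such that each $x\in L$ is uniquely $z+q$ with $z\in\Lambda$ and $q\in T$. Consequently, for measurable $h\ge0$,*
$$\int_L h(x)\,dx=\int_T\ \sum_{z\in\Lambda}h(q+z)\,dq. \tag{3.1}$$

**Proof.** Let $d=\dim L$ and $x\in L$. Take a vertex $y$ of the polytope
$$\{y\in L\mid \lfloor ax\rfloor\le ay\le\lceil ax\rceil \text{ for all } a\in\mathcal R\}.$$
Then $\|x-y\|_A\le1$. There is a nonsingular $H$ with rows in $\mathcal R$ whose first $n-d$ rows define $L$ and for which $Hy$ is integral. The last $d$ columns $g_1,\dots,g_d$ of $H^{-1}$ lie in $L$, and $y$ is an integer combination of them.

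The group $H^{-1}\mathbb Z^n/\mathbb Z^n$ has order $D=|\det H|\le\Delta$. Let $g$ be a sum of as few vectors $\pm g_l$ as possible with $y-g\in\mathbb Z^n$. Its partial sums, including the empty one, are distinct in the group. So it has at most $D-1$ terms. By (2.1), the point $z=y-g\in\Lambda$ satisfies
$$\|x-z\|_A\le 1+(D-1)\Delta/D\le\Delta .$$
Thus every class of $L/\Lambda$ has representatives of norm at most $\Delta$. Let $T$ consist of the lexicographically least one from each class. □

In the next lemma and in Theorem 3.4, $M$ is any real $N\times n$ matrix of rank $n$ with nonzero rows $a_1,\dots,a_N$, and $\delta\in\mathbb R^N$. A *basis* is a set $B$ of $n$ indices for which the submatrix $M_B$ is nonsingular. Its *basic solution* is $x_B=M_B^{-1}\delta_B$.

Let $\phi_1,\dots,\phi_N$ be smooth functions on $[0,\infty)$ with bounded support, and put $\phi(k)=\prod_i\phi_i(k_i)$. Write $\partial_i=\partial/\partial k_i$ and $D_S=\prod_{i\in S}(-\partial_i)$. For each basis define
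$$\omega_B(k)=\frac{(\det M_B)^2}{\pi^n}\int_{\mathbb C^n}(D_B\phi)\big(k_1+|a_1z|^2,\dots,k_N+|a_Nz|^2\big)\,dz. \tag{3.2}$$

**Lemma 3.3.**

(i) $\sum_B\omega_B=\phi$.

(ii) $\sum_i\sum_B (a_ix_B)(\partial_i\omega_B)\,a_i=\sum_i\delta_i(\partial_i\phi)\,a_i$.

(iii) *If every $\phi_i$ is nonnegative and nonincreasing, then every $\omega_B$ is nonnegative.*

**Proof.** (i) First apply (3.2) to the exponentials $\phi_i(k_i)=e^{-\theta_ik_i}$ with $\theta_i>0$. With $\Theta=\operatorname{diag}(\theta)$, the Gaussian integral gives
$$\omega_B=\frac{(\det M_B)^2\prod_{i\in B}\theta_i}{\det(M^{\mathsf T}\Theta M)}\,\phi .$$
These sum to $\phi$ by the Cauchy–Binet formula. Both sides of (i) are linear in each $\phi_i$. So (i) holds when each $\phi_i$ is a finite linear combination of exponentials.

A smooth $\phi_i$ with bounded support can be written as $\phi_i(k_i)=t\,\psi_i(t)$, where $t=e^{-k_i}$ and $\psi_i\in C^1[0,1]$. Approximate $\psi_i$ by polynomials in the $C^1$ norm. This approximates $e^{k_i}\phi_i$ and $e^{k_i}\phi_i'$ uniformly. Since $\exp(-\sum_i|a_iz|^2)$ is integrable, (i) passes to the limit.

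(ii) By (i), the claim is that
$$\sum_B\sum_i(a_ix_B-\delta_i)(\partial_i\omega_B)\,a_i=0 .$$
Terms with $i\in B$ vanish. Group the other terms by the set $S=B\cup\{i\}$. In each group, $\partial_i\omega_B$ is $(\det M_B)^2$ times a factor depending only on $S$, namely $-\pi^{-n}$ times the integral of $D_S\phi$.

Let $\gamma_l=\pm\det M_{S\setminus l}$, for $l\in S$, be the cofactors that satisfy $\sum_{l\in S}\gamma_la_l=0$. Put $\kappa=\sum_{l\in S}\gamma_l\delta_l$. If $B=S\setminus i$ is a basis, multiplying the dependence by $x_B$ gives $\gamma_i(a_ix_B-\delta_i)=-\kappa$. Hence the group is a multiple of
$$\sum_{i\in S:\ \gamma_i\ne0}\gamma_i^2\,(a_ix_{S\setminus i}-\delta_i)\,a_i=-\kappa\sum_{i\in S}\gamma_ia_i=0 .$$

(iii) The operator $D_B$ differentiates each factor of $\phi$ at most once, so $D_B\phi\ge0$. □

### 3.2 Continuous Distributions

**Theorem 3.4.** *Let $w_1,\dots,w_N:\mathbb R\to[0,\infty)$ be log-concave, and put $h_t(x)=\prod_i w_i(a_ix-t\delta_i)$. Suppose that $h_0$ and $h_1$ have finite positive integrals. Then the distributions with densities proportional to $h_0$ and $h_1$ have a coupling $(X_0,X_1)$ with*
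$$X_1-X_0\in V:=\operatorname{conv}\{x_B\mid B \text{ a basis}\}\quad\text{with probability one.}$$

**Proof.** We may assume that each $w_i$ is smooth with compact support. Indeed, we can truncate $w_i$ to a long interval and then convolve it with a narrow, smooth, compactly supported log-concave density. Both operations preserve log-concavity [19]. The resulting distributions converge by monotone and bounded convergence, so Lemma 2.1(ii) applies.

The set $\{(t,x)\mid h_t(x)>0\}$ is open and convex. Hence $Z_t=\int h_t$ is positive for $0\le t\le1$. Put $p_t=h_t/Z_t$. We construct nonnegative functions $p_{t,B}$ with
$$\sum_Bp_{t,B}=p_t,\qquad \partial_tp_t+\operatorname{div}\Big(\sum_Bp_{t,B}\,x_B\Big)=0. \tag{3.3}$$

Fix $t$. For $u\in\mathbb R^n$, define $\phi_i^u$ by
$$\phi^u_i(r^2)=w_i(\sigma_i+r)\,w_i(\sigma_i-r),\qquad \sigma_i=a_iu-t\delta_i .$$
By Lemma 3.1, $\phi^u_i$ is nonnegative and nonincreasing. It is smooth jointly in its argument, $u$ and $t$. This is because, for a smooth function $g$ that is even in $r$, the function $(2r)^{-1}\partial_rg=\frac12\int_0^1g_{rr}(\eta r)\,d\eta$ is again smooth and even.

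Let $\phi^u$ be the product of the $\phi_i^u$, and let $\omega^u_B$ be given by (3.2). Write $k(\xi)=((a_i\xi)^2)_{i\le N}$, and set
$$G(u,\xi)=\sum_B\omega_B^u(k(\xi))\,x_B .$$
This function is smooth and compactly supported in $(u,\xi)$.

By the definition of $\phi_i^u$,
$$h_{t+\tau}(u+\xi)\,h_{t-\tau}(u-\xi)=\prod_i\phi^u_i\big((a_i\xi-\tau\delta_i)^2\big). \tag{3.4}$$
Differentiate at $\tau=0$, writing a dot for $\partial_t$ and omitting the subscript $t$:
$$\dot h(u+\xi)h(u-\xi)-h(u+\xi)\dot h(u-\xi)=-2\sum_i\delta_i(a_i\xi)\,\partial_i\phi^u(k(\xi)).$$
By the chain rule and Lemma 3.3(ii), the right-hand side equals $-\operatorname{div}_\xi G(u,\xi)$. The substitution $y=2u-x$ therefore gives
$$Z^2\dot p(x)=\int\big[\dot h(x)h(y)-h(x)\dot h(y)\big]\,dy=-\operatorname{div}_x\Big(2^n\int G(u,x-u)\,du\Big).$$
So the second equation of (3.3) holds with
$$p_{t,B}(x)=\frac{2^n}{Z^2}\int\omega^u_B(k(x-u))\,du .$$
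These functions are nonnegative by Lemma 3.3(iii). By Lemma 3.3(i) and (3.4) with $\tau=0$, their sum is $2^nZ^{-2}\int h(x)h(2u-x)\,du=p_t(x)$. This proves (3.3).

Now convolve (3.3), in $x$, with a Gaussian density of variance $\eta$, and mark the results with a superscript $\eta$. The vector field
$$v_t=\sum_B\frac{p^\eta_{t,B}}{p^\eta_t}\,x_B$$
is smooth and takes its values in the bounded set $V$. So its flow $\Phi_t$ exists for $0\le t\le1$. By (3.3) and Liouville's formula, $p^\eta_t(\Phi_t(x))\det D\Phi_t(x)$ does not depend on $t$. Thus $\Phi_1$ carries $p_0^\eta$ to $p_1^\eta$. Moreover,
$$\Phi_1(x)-x=\int_0^1v_t(\Phi_t(x))\,dt\in V .$$
Let $\eta\to0$ and apply Lemma 2.1(ii). □

The next statement allows polytopes of any dimension, and the two dimensions need not agree.

**Theorem 3.5.** *Let $Q=\{x\mid Mx\ge c\}$ and $Q'=\{x\mid Mx\ge c'\}$ be $A$-polytopes with the same matrix $M$. Then*
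$$\operatorname{dist}(\nu^F_Q,\nu^F_{Q'})\le\Delta\max_J\sum_{i\in J}|c_i-c'_i|\le n\Delta\|c-c'\|_\infty,$$
*where $J$ ranges over the linearly independent sets of rows of $M$.*

**Proof.** Let $Q_\eta$ and $Q'_\eta$ be obtained by lowering every right-hand side by $\eta>0$. Both are bounded and have interior points. Apply Theorem 3.4 with the following rows:

- the rows of $M$, with $w_i$ the indicator of $[c_i-\eta,\infty)$ and $\delta_i=c_i'-c_i$;
- the $n$ unit rows, with weights $e^{-f_j}$ and shifts zero.

By (2.1), $\|x_B\|_A\le\Delta\sum_{i\in B}|\delta_i|$. So the bound holds for $Q_\eta$ and $Q_\eta'$. It remains to show that $\nu^F_{Q_\eta}\to\nu^F_Q$ weakly, and likewise for $Q'$.

Let $E$ index the rows that are tight on all of $Q$, and let $L=\ker M_E$. Put
$$Y=\{y\in L^\perp\mid M_Ey\ge-\mathbf 1\}.$$
This set is a neighborhood of the origin in $L^\perp$. It is also bounded. Indeed, if $M_Ey\ge0$, a small step along $y$ from a relative interior point of $Q$ stays in $Q$, which forces $y\in L$.

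Write $x=u+\eta y$ with $u\in\operatorname{aff}Q$ and $y\in L^\perp$. Then $x\in Q_\eta$ exactly when $y\in Y$ and $a_iu+\eta a_iy\ge c_i-\eta$ for all $i\notin E$. As $\eta\to0$, the indicator of this set tends to that of $Q\times Y$, except when $u$ is on the relative boundary of $Q$. Since $F$ is continuous, bounded convergence completes the proof. □

**Theorem 3.6.** *For every $A$-polytope $Q$ and every $s>0$,*
$$\operatorname{dist}\big(\nu^F_Q,\nu^{F^{L:s}}_Q\big)\le ns\Delta.$$

**Proof.** It suffices to show that replacing one function $f=f_j$ by its interpolant $\tilde f$ moves the distribution by at most $s\Delta$. This is clear if $x_j$ is constant on $Q$.

Otherwise, the two laws of $x_j$ have densities $p\propto e^{-f}g$ and $\tilde p\propto e^{-\tilde f}g$. Here $g(\tau)$ is the integral of the remaining factors over the slice $Q_\tau=Q\cap\{x_j=\tau\}$. The function $g$ is log-concave by Prékopa's theorem [19].

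Convexity gives $f'(\tau-s)\le\tilde f'(\tau)$ and $\tilde f'(\tau-s)\le f'(\tau)$ almost everywhere. Also, $g(\tau-s)/g(\tau)$ is nondecreasing, with the values $0$ and $\infty$ allowed. So both $p(\tau-s)/\tilde p(\tau)$ and $\tilde p(\tau-s)/p(\tau)$ are nondecreasing. Each of the two laws, shifted by $s$, thus dominates the other stochastically. Hence corresponding quantiles differ by at most $s$.

Given $x_j=\tau$, both distributions are $\nu^F_{Q_\tau}$, for almost every $\tau$. Two slices differ only in the right-hand sides of the rows $x_j\ge\tau$ and $-x_j\ge-\tau$. At most one of these rows lies in an independent set. So Theorem 3.5 puts the two slice distributions within $\Delta|\tau-\tau'|$. Mixing over the quantiles proves the claim. □

Theorems 3.5 and 3.6 prove Theorem 1.2.

### 3.3 Integer Distributions

We need two classical results.

The *Poincaré–Miranda theorem* concerns a continuous map $e$ from a cube in $\mathbb R^I$ to $\mathbb R^I$. If each component $e_i$ is nonpositive on the lower $i$th face and nonnegative on the upper $i$th face, then $e$ has a zero. It is an equivalent form of Brouwer's theorem.

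*Edmonds' theorem* [9] concerns a submodular set function $r$ on $I$ with $r(\emptyset)=0$. Suppose that $\sum_{i\in J}m_i\le r(J)$ for all $J\subseteq I$, with equality for $J=I$. Then $m$ is a convex combination of the greedy vectors $m^\pi$, where $\pi$ ranges over the orderings of $I$. Here $m_i^\pi$ is the increase of $r$ when $i$ is added to its predecessors in $\pi$.

**Theorem 3.7.** *Let $Q$ be an $A$-polytope of dimension $d$, and let $\Gamma$ be a translate of $\mathbb Z^n$ that meets $Q$. Then*
$$\operatorname{dist}(\mu^0_{Q,\Gamma},\lambda_Q)\le4dn\Delta^2 .$$

**Proof.** We use induction on $d$, the case $d=0$ being trivial. After a translation, $\Gamma=\mathbb Z^n$ and $0\in Q$. The affine hull of $Q$ is then a subspace $L$, and $\operatorname{vol}$ denotes Lebesgue measure on $L$.

Write $Q=\{x\mid Mx\ge c\}$. Let $I$ index the rows that do not vanish identically on $L$, and fix an order on $I$. The remaining inequalities define exactly $L$. They hold on $L$, and a point off $L$ satisfying them would give a feasible direction off $L$ at a relative interior point of $Q$.

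For $i\in I$ let $\ell_i(x)=a_ix-c_i$. For $\beta\in[-\Delta,\Delta]^I$ put
$$Q_\beta=\{x\in L\mid \ell_i(x)\ge\beta_i\text{ for all } i\in I\}.$$
If nonempty, $Q_\beta$ is an $A$-polytope with matrix $M$, whose right-hand side differs from $c$ by at most $\Delta$.

Take $\Lambda$ and $T$ from Lemma 3.2, and let $q(x)\in T$ be the remainder of $x\in L$. Define
$$\tilde Q=(Q\cap\Lambda)+T=\{x\in L\mid \ell_i(x)\ge a_iq(x)\text{ for all } i\in I\}.$$
Note that $|a_iq(x)|\le\Delta$. If $\tilde\lambda$ is the uniform distribution on $\tilde Q$, then
$$\operatorname{dist}(\mu^0_{Q,\Gamma},\tilde\lambda)\le\Delta. \tag{3.5}$$

*Step 1: Balancing the facets.* Define two families of sets:

- $S_i^+(\beta)$ consists of the points of $\tilde Q$ at which $i$ is the first index with $\ell_i(x)<\beta_i$;
- $S_i^-(\beta)$ consists of the points of $Q_\beta$ at which $i$ is the first index with $\ell_i(x)<a_iq(x)$.

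They partition $\tilde Q\setminus Q_\beta$ and $Q_\beta\setminus\tilde Q$, respectively. Put
$$e_i(\beta)=\operatorname{vol}S_i^+(\beta)-\operatorname{vol}S_i^-(\beta).$$
This is continuous in $\beta$, since a small change of $\beta$ affects only thin slabs of a bounded set. If $\beta_i=-\Delta$, then $S_i^+$ is empty. If $\beta_i=\Delta$, then $S_i^-$ is empty. By the Poincaré–Miranda theorem, there is a $\beta$ at which all the $e_i$ vanish. Fix this $\beta$.

Let $C=Q_{\Delta\mathbf 1}$, a possibly empty subset of $\tilde Q\cap Q_\beta$. Let $S_i$ consist of the points of $\tilde Q\cap Q_\beta$ at which $i$ is the first index with $\ell_i(x)<\Delta$. We have disjoint unions
$$\tilde Q=C\cup\bigcup_i(S_i\cup S_i^+),\qquad Q_\beta=C\cup\bigcup_i(S_i\cup S_i^-).$$
The sets $S_i\cup S_i^+$ and $S_i\cup S_i^-$ have the same volume, which we call $m_i$. In particular, $\operatorname{vol}Q_\beta=\operatorname{vol}\tilde Q>0$.

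*Step 2: Slicing $\tilde Q$.* An *$i$-slice* is a nonempty set
$$\{x\in L\mid \ell_i(x)=\tau,\ \ \ell_j(x)\ge\gamma_j\text{ for } j\in I\setminus i\},\qquad |\tau|\le\Delta,\quad|\gamma_j|\le\Delta .$$
It is an $A$-polytope of dimension less than $d$, whose matrix is $M$ with the row $-a_i$ added. By Theorem 3.5,
$$\operatorname{dist}(\lambda_R,\lambda_{R'})\le2n\Delta^2\quad\text{for any two $i$-slices } R,R'. \tag{3.6}$$

Fix $q\in T$. Partition $S_i\cap(q+\Lambda)$ and $S_i^+\cap(q+\Lambda)$ according to the value $\tau$ of $\ell_i$, which lies in $[-\Delta,\Delta)$. Each part is the full intersection of $q+\mathbb Z^n$ with an $i$-slice. The parameters of that slice are:

- for $S_i$: $\gamma_j=\Delta$ if $j<i$, and $\gamma_j=\max(a_jq,\beta_j)$ if $j>i$;
- for $S_i^+$: $\gamma_j=\max(a_jq,\beta_j)$ if $j<i$, and $\gamma_j=a_jq$ if $j>i$.

By (3.1), Lebesgue measure on $S_i\cup S_i^+$ is therefore $m_i$ times a mixture of distributions $\mu^0_{R,\,q+\mathbb Z^n}$, where the sets $R$ are $i$-slices.

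*Step 3: Slicing $Q_\beta$ with the same masses.* For $J\subseteq I$ let
$$r(J)=\operatorname{vol}\{x\in Q_\beta\mid \ell_i(x)<\Delta\text{ for some } i\in J\}.$$
As the volume of a union, $r$ is submodular. The sets $S_i\cup S_i^-$ partition $Q_\beta\setminus C$, and $\ell_i<\Delta$ on the $i$th of them. Hence $\sum_{i\in J}m_i\le r(J)$, with equality for $J=I$. Edmonds' theorem gives a convex combination $m=\sum_\pi\alpha_\pi m^\pi$.

Here $m_i^\pi$ is the volume of
$$N_i^\pi=\{x\in Q_\beta\mid \ell_i(x)<\Delta,\ \ \ell_j(x)\ge\Delta\text{ for all $j$ preceding $i$ in }\pi\}.$$
For each $\pi$, these sets partition $Q_\beta\setminus C$. So the measures
$$\sigma_i=\sum_\pi\alpha_\pi\operatorname{vol}|_{N_i^\pi}$$
sum to Lebesgue measure on $Q_\beta\setminus C$, and $\sigma_i$ has mass $m_i$. The nonempty level sets of $\ell_i$ in $N_i^\pi$ are $i$-slices. By Fubini's theorem, $\sigma_i$ is $m_i$ times a mixture of distributions $\lambda_{R'}$, where the sets $R'$ are $i$-slices.

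*Step 4: Coupling.* By induction and (3.6), each distribution in the $i$th mixture of Step 2 is within $4(d-1)n\Delta^2+2n\Delta^2$ of each distribution in the $i$th mixture of Step 3. Leave the mass on $C$ in place, and couple the two mixtures for each $i$ with $m_i>0$. Lemma 2.1(iii) gives
$$\operatorname{dist}(\tilde\lambda,\lambda_{Q_\beta})\le4(d-1)n\Delta^2+2n\Delta^2 .$$
By Theorem 3.5, $\operatorname{dist}(\lambda_{Q_\beta},\lambda_Q)\le n\Delta^2$. Together with (3.5), the total is at most
$$4(d-1)n\Delta^2+3n\Delta^2+\Delta\le4dn\Delta^2. \qquad\square$$

**Theorem 3.8.** *Let $Q$ be an $A$-polytope, and let $\Gamma,\Gamma'$ be translates of $\mathbb Z^n$ that meet $Q$. Then $\mu^F_{Q,\Gamma}$ is within $8n^2\Delta^2$ of both $\mu^F_{Q,\Gamma'}$ and $\nu^F_Q$.*

**Proof.** Draw $X$ and $X'$ independently from $\mu^F_{Q,\Gamma}$ and $\mu^F_{Q,\Gamma'}$. Condition on one of the finitely many values $u$ of their midpoint, and write $X=u+\xi$ and $X'=u-\xi$.

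Since $2u\in\Gamma+\Gamma'$, the condition $u+\xi\in\Gamma$ already implies $u-\xi\in\Gamma'$. So $\xi$ ranges over the points of $\Gamma-u$ in $K=(Q-u)\cap(u-Q)$. Its probabilities are proportional to
$$\prod_j\psi_j(\xi_j),\qquad \psi_j(r)=\exp\big(-f_j(u_j+r)-f_j(u_j-r)\big).$$
For $t\in(0,\infty)^n$, let
$$K_t=\{\xi\in K\mid \psi_j(\xi_j)\ge t_j\text{ for all } j\}.$$
By Lemma 3.1, each nonempty $K_t$ is an $A$-polytope that is symmetric about the origin. On $K$, the product $\prod_j\psi_j(\xi_j)$ is the integral over $t$ of the indicator of $K_t$. Hence the conditional law of $\xi$ is a mixture of the distributions $\mu^0_{K_t,\Gamma-u}$.

By Theorem 3.7, this law is within $4n^2\Delta^2$ of the corresponding mixture of the $\lambda_{K_t}$. That mixture is invariant under $\xi\mapsto-\xi$. So the conditional laws of $\xi$ and $-\xi$ are within $8n^2\Delta^2$, and hence so are those of $X$ and $X'$. Mixing over $u$ proves the first assertion.

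By (3.1), applied in a translate of the affine hull of $Q$, the distribution $\nu^F_Q$ is a mixture of distributions $\mu^F_{Q,\Gamma'}$. The second assertion follows from Lemma 2.1(iii). □

Theorems 3.7 and 3.8 prove Theorem 1.1. The triangle inequality and a change of scale give the following.

**Corollary 3.9.**

(i) *If the polytopes with right-hand sides $b$ and $b'$ both contain integer points, their integer distributions are within $16n^2\Delta^2+n\Delta\|b-b'\|_\infty$.*

(ii) *If $P$ meets $s\mathbb Z^n$, where $s>0$, the distribution proportional to $e^{-F}$ on $P\cap s\mathbb Z^n$ is within $8sn^2\Delta^2$ of $\nu$.*

*Remark 3.10.* The bound of Theorem 1.1 cannot be lowered below $(n-1)\Delta/6$, even for $F=0$ and integer $b$. Let $k=n-1\ge1$, and consider
$$x_1=\Delta(x_2+\dots+x_n),\qquad 0\le x_2,\dots,x_n\le1 .$$
The largest subdeterminant is $\Delta$, and $\mu(x_1=0)=2^{-k}$. On the other hand,
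$$\nu(x_1\le r)\le\frac{(r/\Delta)^k}{k!}\le\Big(\frac{er}{k\Delta}\Big)^k .$$
A coupling within distance $r$ therefore requires $r\ge k\Delta/(2e)>k\Delta/6$.

*Remark 3.11.* Separability cannot be dropped. On the box $[0,K]\times[0,1]$, for which $\Delta=1$, take the convex function $F=\beta\max(0,x_1+Kx_2-K)$. As $\beta\to\infty$, the two distributions tend to the uniform ones on the triangle (1.1) and on its integer points. The means of $x_1$ under these differ by about $K/6$.

## 4. Algorithms and Complexity

A coupling that exists need not be one that can be computed. The algorithm avoids this difficulty by adding enough noise to hide the difference between $\mu$ and $\nu$. It may be run with any upper bound on $\Delta$.

**Algorithm 4.1**

1. Draw $X$ from $\nu$.
2. Set $r=4n^3\Delta^2/\epsilon$. Draw $U$ uniformly from $[-r,r]^n$, and set $Y=X+U$.
3. Draw an integer point, with probability proportional to $e^{-F}$, from
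$$\{z\in\mathbb Z^n\mid Az\ge b,\ \ \|z-Y\|_\infty\le r\}.$$
 If this set is empty, report failure.

**Theorem 4.1.** *Suppose that $P$ contains an integer point. The output of Algorithm 4.1, with failure counted as an outcome, is within total variation distance $\epsilon$ of $\mu$. If Steps 1 and 3 are performed with total variation errors at most $\epsilon_1$ and $\epsilon_3$, the distance is at most $\epsilon+\epsilon_1+\epsilon_3$.*

**Proof.** By Theorem 1.1, we may couple $X$ with a sample $Z$ of $\mu$ so that $\|X-Z\|_\infty\le8n^2\Delta^2$. Take $U$ independent of both, and put $Y^*=Z+U$.

Translating the uniform distribution on $[-r,r]^n$ by a vector $v$ changes it by at most $\|v\|_1/(2r)$ in total variation. So the laws of $Y$ and $Y^*$ differ by at most
$$\frac{n\cdot8n^2\Delta^2}{2r}=\epsilon .$$

Given $Y^*=y$, the law of $Z$ is $\mu$ conditioned on $\|z-y\|_\infty\le r$. Hence Step 3, applied to $Y^*$, returns an exact sample of $\mu$. Applying the same randomized step to two inputs cannot increase their total variation distance. This proves the first claim, and the second follows from the triangle inequality. □

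This proves Theorem 1.3.

*Remark 4.2.* The box in Step 3 has a size independent of $b$ and $F$. Suppose that $\Delta$ is polynomially bounded, and that the integer problem with added bounds can be sampled in time polynomial in the ranges of its variables. Algorithm 4.1 then removes the dependence on the original ranges, at the price of one continuous sample and a polynomial dependence on $1/\epsilon$.

Also, $\mu$ is unchanged when $F$ is replaced by $F^{L:1}$. So the whole algorithm can be run with function values at integers only.

## 5. Integer Sampling with a Fixed Number of Equations

Consider $P=\{x\mid Hx=h,\ l\le x\le u\}$, where $H$ has $k$ rows of integers of absolute value at most $K\ge1$. Then $\Delta\le k!\,K^k$. Step 3 can be carried out exactly by dynamic programming, a familiar method for sampling with few constraints [7].

**Corollary 5.1.** *Let $k$ be fixed, and suppose that $P$ contains an integer point. A sample within total variation distance $\epsilon$ of $\mu$ can be obtained from one sample of $\nu$ and a number of arithmetic operations, roundings and evaluations of the weights $e^{-f_j}$ that is polynomial in $n$, $K$ and $1/\epsilon$. This number does not depend on $h$, $l$, $u$ or $F$.*

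**Proof.** Run Algorithm 4.1 with $k!\,K^k$ in place of $\Delta$, and let $R=\lceil2r\rceil$. After an integer translation, the variables in Step 3 lie in $\{0,\dots,R\}$. For each $j$, the contribution of $x_1,\dots,x_j$ to $Hx$ takes at most $(2nKR+1)^k$ values.

For $j=1,\dots,n$, tabulate the total weight of the partial solutions that give each value. Each entry is a sum of at most $R+1$ terms from the preceding table. If the final entry for the required right-hand side is zero, report failure. Otherwise, start from that entry and draw $x_n,\dots,x_1$ in turn, with probabilities proportional to these terms. □

## 6. Concluding Remarks and Possible Extensions

The principal open question is the order of the best constant in Theorem 1.1. We have placed it between $(n-1)\Delta/6$ and $8n^2\Delta^2$. For optimal solutions, the bound $n\Delta$ of [14] remains stronger than what our theorem gives in the limit. The continuous results lose nothing of this kind. The extra factor $n$ comes from the induction in Theorem 3.7, and the extra factor $\Delta$ comes from the size of the cell $T$. An integer analogue of the decomposition (3.3) might remove both.

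The box in Algorithm 4.1 grows linearly with $1/\epsilon$. It would be useful to know whether repeating Steps 2 and 3 with a box of fixed polynomial size gives a running time logarithmic in $1/\epsilon$.

Finally, the algorithm leaves the complexity of Step 3 to the structure of the matrix, just as the algorithm of [14] leaves the final integer program. Our results do not decide for which matrices that step is tractable. They show that when subdeterminants are small and the relaxation can be sampled, wide ranges of the variables add no further difficulty.

## References

1. Barvinok, A., and Hartigan, J. A. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math. 45* (2010), 252–289.
2. Ben-Tal, A., and Teboulle, M. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl. 139* (1990), 165–170.
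3. Bezdek, K., and Connelly, R. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *J. Reine Angew. Math. 553* (2002), 221–236.
4. Brydges, D. C., and Imbrie, J. Z. Branched polymers and dimensional reduction. *Ann. of Math. 158* (2003), 1019–1039.
5. Celaya, M., Kuhlmann, S., Paat, J., and Weismantel, R. Improving the Cook et al. proximity bound given integral valued constraints. In *Proc. IPCO* (2022).
6. Cook, W., Gerards, A. M. H., Schrijver, A., and Tardos, É. Sensitivity theorems in integer linear programming. *Math. Prog. 34* (1986), 251–264.
7. Dyer, M. Approximate counting by dynamic programming. In *Proc. 35th STOC* (2003), 693–699.
8. Dyer, M., Kannan, R., and Mount, J. Sampling contingency tables. *Random Struct. Algorithms 10* (1997), 487–506.
9. Edmonds, J. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications.* Gordon and Breach, 1970, 69–87.
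10. Efron, B. Increasing properties of Pólya frequency functions. *Ann. Math. Statist. 36* (1965), 272–279.
11. Eisenbrand, F., and Weismantel, R. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms 16* (2020), Article 5.
12. Helmuth, T. Dimensional reduction for generalized continuum polymers. *J. Stat. Phys. 165* (2016), 24–43.
13. Hemmecke, R., Köppe, M., and Weismantel, R. Graver basis and proximity techniques for block-structured separable convex integer minimization problems. *Math. Prog. 145* (2014), 1–18.
14. Hochbaum, D. S., and Shanthikumar, J. G. Convex separable optimization is not much harder than linear optimization. *J. ACM 37* (1990), 843–862.
15. Holley, R. Remarks on the FKG inequalities. *Comm. Math. Phys. 36* (1974), 227–231.
16. Kannan, R., and Vempala, S. Sampling lattice points. In *Proc. 29th STOC* (1997), 696–700.
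17. Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. In *Proc. COLT* (2021).
18. Lovász, L., and Vempala, S. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *Proc. 47th FOCS* (2006), 57–68.
19. Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged) 34* (1973), 335–343.
20. Royen, T. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat. 48* (2014), 139–145.
21. Saumard, A., and Wellner, J. A. Log-concavity and strong log-concavity: a review. *Stat. Surv. 8* (2014), 45–114.
22. Strassen, V. The existence of probability measures with given marginals. *Ann. Math. Statist. 36* (1965), 423–439.
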